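# Sharp Approximation Rates for Light Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

The Light Schrödinger Bridge solver of Korotin, Gushchin and Burnaev represents a Schrödinger potential by a Gaussian mixture. It is known to be a universal approximator for compactly supported marginals, and a polynomial rate is known for Gaussian mixture marginals at fixed volatility. We first show that universal approximation holds whenever the Schrödinger problem has a finite value, with no condition on supports or moments. We then determine how many components are needed. Fix any bounded target density on $\mathbb R^D$ with exponential tails. Up to logarithmic factors, the worst case over sources with exponential tails, at volatility $\epsilon$ and KL error $\delta$, is a sum of two terms. The first is the size of an ordinary Gaussian mixture model that fits the target with error of order $\delta$. The second is $\epsilon^{-D/2}\max(\delta,\epsilon)^{-(D-2)_+/2}$. The upper bound uses scalar covariances, and the lower bound also covers diagonal ones.

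## 1 Introduction

The Schrödinger Bridge (SB) between two distributions is the process joining them that is closest to Brownian motion. The LightSB solver (Korotin et al., 2024) learns it by fitting one Gaussian mixture, which plays the role of a Schrödinger potential. The cost of training and sampling is proportional to the number $K$ of components.

The main theorem of Korotin et al. (2024, Theorem 3.4) says that, for compactly supported marginals, some mixture with scalar covariances achieves any prescribed KL error. It gives no bound on $K$. Huang (2026, Theorem 2) obtains the error $O(K^{-1/D}\log^2K)$ when both marginals are Gaussian mixtures, with an unspecified dependence on the volatility $\epsilon$. Neither result says how $K$ must grow as $\epsilon$ decreases, or how fitting a bridge compares with fitting its target. Our **main contributions** are:

1. We prove universal approximation for every SB problem with a finite value (§3.1).
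2. We show that any $K$-component Gaussian mixture model of the target can be converted into an SB potential with almost the same KL error. Up to logarithmic factors, the conversion adds $\epsilon^{-D/2}\max(\delta,\epsilon)^{-(D-2)_+/2}$ components, where $\delta$ is the extra error allowed. No smoothness is assumed (§3.2).
3. We prove a matching lower bound for each fixed target. We also show that order $\epsilon^{-D/2}$ components can be necessary even with full covariances (§3.3).
4. We deduce explicit rates. At fixed $\epsilon$, the error is $\exp(-cK^{1/a})$ for Gaussian mixture targets, with $a=a(D)$, and $K^{-2\beta/D}$ up to logarithms for $\beta$-smooth targets (§5).

## 2 Background: Schrödinger Bridges

We write $\mathcal N(y|r,\Sigma)$ for the Gaussian density on $\mathbb R^D$ and put $\gamma_\sigma=\mathcal N(\cdot|0,\sigma^2I)$. The closed ball with center $z$ and radius $r$ is $B(z,r)$, and $B_r=B(0,r)$. The volume of a set $U$ is $|U|$. We identify absolutely continuous measures with their densities.

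**SB with the Wiener prior.** Let $p_0,p_1$ be Borel probability measures on $\mathbb R^D$, and let $\Pi(p_0,p_1)$ be the set of their couplings. Brownian motion with volatility $\epsilon$, started from $p_0$, has the endpoint law $\pi^W(dx,dy)=p_0(dx)\gamma_{\sqrt\epsilon}(y-x)dy$. The value of the SB problem is
$$V=\inf_{\pi\in\Pi(p_0,p_1)}\mathrm{KL}(\pi\|\pi^W).\tag{1}$$
If $V<\infty$, there is a unique minimizer $\pi^*$. The bridge $T^*$ is obtained by joining the endpoints $(x,y)\sim\pi^*$ with a Brownian bridge (Léonard, 2014).

**Characterization of solutions.** Suppose that both marginals have finite second moments and $p_1$ has a density with finite entropy. Then $V<\infty$, and up to an additive constant the objective in (1) equals
$$\mathrm{KL}(\pi\|p_0\times p_1)-\epsilon^{-1}\int\langle x,y\rangle\,d\pi .$$
We use the following standard theorem (Nutz, 2022, Theorem 4.2). There exist $\Gamma\in L^1(p_0)$ and $\Lambda\in L^1(p_1)$ with
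$$\frac{d\pi^*}{d(p_0\times p_1)}(x,y)=\exp\big(\langle x,y\rangle/\epsilon-\Gamma(x)-\Lambda(y)\big).\tag{2}$$
Conversely, a coupling with a density of this form is $\pi^*$.

**The LightSB parameterization.** By a *mixture* we mean a function $v=\sum_{k=1}^K\alpha_k\mathcal N(\cdot|r_k,\Sigma_k)$ with $\alpha_k>0$ and $\Sigma_k\succ0$. It is *normalized* if $\int v=1$. It is *scalar* if $\Sigma_k=\sigma_k^2I$ for all $k$, and we then call $\sigma_k$ the *width* of component $k$. Korotin et al. (2024) associate with $v$ the plan
$$\pi_v(dx,dy)=p_0(dx)\frac{e^{\langle x,y\rangle/\epsilon}v(y)}{c_v(x)}dy,\qquad c_v(x)=\sum_k\alpha_k\exp\Big(\frac{\langle x,r_k\rangle}{\epsilon}+\frac{x^T\Sigma_kx}{2\epsilon^2}\Big).\tag{3}$$
Given $x$, the law of $y$ is a mixture of the Gaussians $\mathcal N(\cdot|r_k+\Sigma_kx/\epsilon,\Sigma_k)$. Let $p_v$ be the second marginal of $\pi_v$, and let $T_v$ be the process that joins its endpoints with Brownian bridges. By the chain rule,
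$$\mathrm{KL}(T^*\|T_v)=\mathrm{KL}(\pi^*\|\pi_v)\ge\mathrm{KL}(p_1\|p_v).\tag{4}$$
If $p_0$ is the point mass at $0$, equality holds and $p_v=v/\int v$. Ordinary Gaussian mixture modeling is therefore a special case.

## 3 Approximation by Light Schrödinger Bridges

In §3.1 we settle the qualitative question. In §3.2 and §3.3 we bound the number of components from above and below. All proofs are in Appendix A.

### 3.1 Universal Approximation Property

**Theorem 3.1** (Every bridge can be approximated). *Let $\epsilon>0$, and let $p_0,p_1$ be any Borel probability measures on $\mathbb R^D$ with $V<\infty$. For every $\delta>0$ there is a scalar mixture $v$ with $\mathrm{KL}(T^*\|T_v)<\delta$.*

The only hypothesis is the one under which (1) defines a bridge. The source may be singular, and both marginals may have infinite moments.

The point mass source gives a by-product. A density $p$ satisfies $\inf_q\mathrm{KL}(p\|q)=0$, over normalized mixtures $q$, if and only if it has a finite second moment and $\int p\log_+p<\infty$. Sufficiency is Theorem 3.1. The moment condition is necessary by Nguyen (2026, Theorem 3.4), and the entropy condition is necessary because mixtures are bounded. Nguyen proves sufficiency under additional regularity of $p$.

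### 3.2 How Many Components Suffice

For $b>0$, let $\mathcal P_b$ be the set of probability measures $p$ with $\int e^{\|x\|/b}dp\le e$. It contains every distribution on $B_b$. For $\epsilon,\delta\in(0,1]$ put
$$N_{\epsilon,\delta}=\epsilon^{-D/2}\max(\delta,\epsilon)^{-(D-2)_+/2},\qquad L=2+\log\frac1{\epsilon\delta}.$$
We assume that the target has a density bounded by $M$. The positive constants $C,c$ depend only on $D,b,M$, and the exponent $a$ depends only on $D$. Their values may change from line to line.

**Theorem 3.2** (From density models to bridges and back). *Let $p_0,p_1\in\mathcal P_b$, $p_1\le M$ and $\epsilon,\delta\in(0,1]$.*

*(a) For every normalized scalar mixture $q$ with $K$ components, there is a scalar mixture $v$ with at most $CL^a(K+N_{\epsilon,\delta})$ components such that*
$$\mathrm{KL}(T^*\|T_v)\le\mathrm{KL}(p_1\|q)+\delta.$$

*(b) For every scalar mixture $v$ with $K$ components, there is a normalized scalar mixture $q$ with at most $CL^a(K+\epsilon^{-D})$ components such that*
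$$\mathrm{KL}(p_1\|q)\le\mathrm{KL}(T^*\|T_v)+\delta.$$

Thus, at fixed $\epsilon$ and for each source, approximating the bridge and approximating its target are equivalent up to logarithmic factors.

We outline the construction for (a). By (2), the exact potential is $p_1e^{-\Lambda}$, so we try to build $qe^{-\Lambda}$. The function $\Lambda$ is convex, and its Hessian can be of order $\epsilon^{-2}$. Its *integrated* Hessian, however, is only of order $\epsilon^{-1}$. We split the components of $q$ into narrower ones only where $\Lambda$ is not yet nearly affine at their scale. Each stopped component, multiplied by $e^{-\Lambda}$, is then approximated by polylogarithmically many Gaussians with positive weights. A remaining set of volume $O(\delta/L)$ is covered by a cruder construction.

**Relation to prior work.** Several ingredients are known.

**(a) Entropic transport.** The identity between the KL error and a duality gap comes from Mokrov et al. (2024) and Korotin et al. (2024). The Jensen bound (9) appears in Huang (2026, Lemma 1). The gluing argument behind (8) is that of Eckstein and Nutz (2022). The duality used for Theorem 3.1 is classical (Léonard, 2014).

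**(b) Gaussian mixtures.** Compressing a mixture by matching moments is a technique of Ghosal and van der Vaart (2001); see also Ma et al. (2024). Undoing a Gaussian convolution by an imaginary Gaussian shift is the classical inversion of the Weierstrass transform.

**(c) Convex functions.** Measuring a function by the paraboloids that bound it is standard in elliptic regularity (Caffarelli and Cabré, 1995), and our stopping rule is of Calderón–Zygmund type.

The new steps are the multiscale splitting of mixture components, its combination with a positive local deconvolution, and the lower bounds below.

### 3.3 How Many Components Are Necessary

**Theorem 3.3** (Lower bounds for every target). *Let $p_1\in\mathcal P_b$, $p_1\le M$ and $\epsilon\in(0,1]$.*

*(a) For each $\delta\in(0,1/128]$ there is a smooth density $p_0$, supported in $B_b$, such that every mixture $v$ with diagonal covariances and $\mathrm{KL}(T^*\|T_v)\le\delta$ has at least $cL^{-D}N_{\epsilon,\delta}$ components.*

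*(b) There are $\delta_0=\delta_0(D)>0$ and a smooth density $p_0$, supported in $B_b$, such that every mixture $v$ with arbitrary covariances and $\mathrm{KL}(T^*\|T_v)\le\delta_0$ has at least $c\epsilon^{-D/2}$ components.*

Diagonal covariances are the ones used in the implementation of LightSB.

Let $K_{\rm SB}(p_0,p_1,\epsilon,\delta)$ be the least size of a scalar mixture $v$ with $\mathrm{KL}(T^*\|T_v)\le\delta$. Let $K_{\rm GM}(p_1,\delta)$ be the least size of a normalized scalar mixture $q$ with $\mathrm{KL}(p_1\|q)\le\delta$. Theorems 3.2(a) and 3.3(a), together with the point mass source, give our main conclusion.

**Corollary 3.4** (The number of components). *For every $p_1\in\mathcal P_b$ with $p_1\le M$, every $\epsilon\in(0,1]$ and every $\delta\in(0,1/128]$,*
$$c\big(K_{\rm GM}(p_1,\delta)+L^{-D}N_{\epsilon,\delta}\big)\le\sup_{p_0\in\mathcal P_b}K_{\rm SB}(p_0,p_1,\epsilon,\delta)\le CL^a\big(K_{\rm GM}(p_1,\delta/2)+N_{\epsilon,\delta}\big).$$

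For $D\le2$, the second term is $\epsilon^{-D/2}$ at every accuracy. For $D\ge3$, it grows as $\epsilon^{-D/2}\delta^{1-D/2}$ until $\delta=\epsilon$, and then stays at $\epsilon^{1-D}$.

## 4 Related Work

**Gaussian mixture potentials.** The parameterization originates in the benchmark of Gushchin et al. (2023) and became a solver in Korotin et al. (2024). Qualitative approximation theorems for related models are given by Gazdieva et al. (2024) for unbalanced transport and by Persiianov et al. (2024) for inverse transport. The closest quantitative result is that of Huang (2026). It discretizes a smoothed potential on a single grid, and Huang notes that the argument extends to other regular marginals with Gaussian tails.

**Neural potentials.** Puchkin et al. (2025) obtain the approximation exponent $2\beta/D$ for ReLU networks. They assume an Ornstein–Uhlenbeck prior, a compactly supported source, and a target with a smooth log-density and two-sided Gaussian bounds. Patarusau et al. (2026) study neural potentials in a low-dimensional data model. These results do not apply to Gaussian mixtures, whose weights must be positive.

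**Summary.** Table 1 compares the results for mixture potentials.

| Result | Marginals | Size for error $\delta$, up to logarithms | Explicit in $\epsilon$ | Lower bound |
|---|---|---|---|---|
| Korotin et al. (2024) | compact supports | finite | no | no |
| Huang (2026) | Gaussian mixtures | $\delta^{-D}$ | no | no |
| Theorem 3.1 | any with $V<\infty$ | finite | no | no |
| Corollary 3.4 | exponential tails, bounded target | $K_{\rm GM}+N_{\epsilon,\delta}$ | yes | matching |
| Corollary 5.1(a) | exponential tails, Gaussian mixture target | $N_{\epsilon,\delta}$ | yes | matching |

*Table 1: Approximation guarantees for Gaussian mixture potentials.*

## 5 Illustrations

We evaluate the upper bound for two classes of targets. In this section and its proof, constants may also depend on $p_1$, and $a$ may depend on $\beta$.

**Corollary 5.1** (Explicit rates). *Let $p_0,p_1\in\mathcal P_b$, $p_1\le M$ and $\epsilon,\delta\in(0,1]$.*

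*(a) If $p_1=\mu*\gamma_s$ for a probability measure $\mu$ and some $s>0$, then $K_{\rm SB}\le CL^aN_{\epsilon,\delta}$.*

*(b) Let $\beta>0$. Suppose that there are probability measures $\mu_\sigma$ such that, as $\sigma\to0$,*
$$\int\big(\sqrt{p_1}-\sqrt{\mu_\sigma*\gamma_\sigma}\big)^2=O(\sigma^{2\beta}).\tag{5}$$
*Then $K_{\rm SB}\le CL^a\big(\delta^{-D/(2\beta)}+N_{\epsilon,\delta}\big)$.*

**Gaussian mixture targets.** Part (a) covers every finite Gaussian mixture. Since $N_{\epsilon,\delta}\le\epsilon^{-D}$, the best error with $K$ components at fixed $\epsilon$ is $O(\exp(-c_\epsilon K^{1/a}))$. This is smaller than every negative power of $K$.

**Smooth targets.** If $p_1$ has finite Fisher information, then (5) holds with $\beta=1$ and $\mu_\sigma=p_1$. Indeed, convexity of the squared Hellinger distance bounds the left side by $\sigma^2\|\nabla\sqrt{p_1}\|_2^2$.

For general $\beta$, let $m$ be the largest integer strictly below $\beta$. Shen et al. (2013, Theorem 3) prove (5) if, for some function $H$ and some $\tau_0,\varsigma>0$, the following hold:

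- $|\partial^kp_1(y+w)-\partial^kp_1(y)|\le H(y)e^{\tau_0\|w\|^2}\|w\|^{\beta-m}$ for all $y,w$ and $|k|=m$;
- the functions $(H/p_1)^{(2\beta+\varsigma)/\beta}$ and $(|\partial^kp_1|/p_1)^{(2\beta+\varsigma)/|k|}$, $1\le|k|\le m$, are $p_1$-integrable.

## 6 Discussion

**Potential impact.** Korotin et al. proposed LightSB as a counterpart of the Gaussian mixture model for bridges. Theorem 3.2 makes this comparison quantitative: at fixed volatility, the two models need the same number of components up to logarithms. Theorem 3.3 shows where they differ. At small volatility, a source made of a few tight clusters forces a large mixture even when the target is a single Gaussian. Limitations are listed in Appendix B.

## A Proofs

### A.1 Proof of Theorem 3.1

For a bounded Borel function $f$, define
$$\pi^f(dx,dy)=\frac{e^{f(y)}}{(\gamma_{\sqrt\epsilon}*e^f)(x)}\pi^W(dx,dy),\qquad Z(f)=\int\log(\gamma_{\sqrt\epsilon}*e^f)\,dp_0 .$$
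The logarithm of $d\pi^f/d\pi^W$ is bounded. Hence every $\pi$ with first marginal $p_0$ satisfies
$$\mathrm{KL}(\pi\|\pi^f)=\mathrm{KL}(\pi\|\pi^W)-\int f(y)\,d\pi+Z(f).\tag{6}$$

**Stage 1: bounded potentials suffice.** For a finite signed measure $\nu$, let $\Psi(\nu)$ be the value (1) with $\nu$ in place of $p_1$. Set $\Psi(\nu)=+\infty$ if $\nu$ is not a probability measure.

The function $\Psi$ is convex. Sublevel sets of relative entropy are weakly compact, so the sublevel sets of $\Psi$ are continuous images of compact sets. Thus $\Psi$ is lower semicontinuous in the duality with $C_b(\mathbb R^D)$. By (6), its convex conjugate is $Z$. The Fenchel–Moreau theorem gives
$$V=\sup_{f\in C_b}\Big\{\int f\,dp_1-Z(f)\Big\}.$$
By (6) again, some $f\in C_b$ satisfies $\mathrm{KL}(\pi^*\|\pi^f)<\delta$.

**Stage 2: pointwise approximation suffices.** Let $m=\inf e^f>0$ and
$$\phi_n(y)=m+n^{-2D}\sum_{z\in n^{-2}\mathbb Z^D\cap B_n}(e^{f(z)}-m)\gamma_{1/n}(y-z).$$
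After the substitution $z=y+\xi/n$, the sum is a Riemann sum of mesh $1/n$ against $\gamma_1(\xi)$. So $\log\phi_n$ is uniformly bounded and converges pointwise to $f$. By (6) and dominated convergence, $\mathrm{KL}(\pi^*\|\pi^{\log\phi_n})<\delta$ for large $n$. Finally, $v(y)=\phi_n(y)e^{-\|y\|^2/(2\epsilon)}$ is a scalar mixture, and $\pi_v=\pi^{\log\phi_n}$. ∎

### A.2 Auxiliary Results

We write $A\lesssim B$ for $A\le CL^aB$. It is enough to prove Theorem 3.2 with the error $C\delta$ in place of $\delta$, since rescaling $\delta$ changes $L$ and $N_{\epsilon,\delta}$ by bounded factors.

Put $\eta=e^{-20L}$ and fix the following scales:

- $\rho=C\sqrt L\ge\sqrt D$, such that a standard Gaussian vector in $\mathbb R^{2D}$ has norm above $\rho$ with probability at most $\eta$;
- $R=CL\ge\max(\rho,L)$, such that $p(B_R^c)\le\eta$ for all $p\in\mathcal P_b$;
- $\kappa=R/\epsilon$ and $\tau=1/(1000\rho^2)$.

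We often use $e^{-L}\le\epsilon\delta$. We also use the Cauchy–Schwarz bound $\int_A(1+\|y\|^2)dp\le Cp(A)^{1/2}$ for $p\in\mathcal P_b$.

**Changing the source.** Let $p_0$ have a finite second moment, and let $p_1\in\mathcal P_b$ with $p_1\le M$. Integrating $\log(d\pi^*/d\pi_v)$ gives
$$\mathrm{KL}(\pi^*\|\pi_v)=\int\log c_v\,dp_0+\int p_1\log\frac{p_1}{v}-S(p_0).\tag{7}$$
Here $S(p_0)=\max\{\mathbb E\langle X,Y\rangle/\epsilon-I(X;Y)\}$, the maximum is over couplings of $p_0$ and $p_1$, and $I$ is mutual information. All terms are finite, because $\log v$ and $\log c_v$ grow at most quadratically.

For any coupling $(X,X')$ of two such sources,
$$|S(p_0)-S(p_0')|\le C\epsilon^{-1}\big(\mathbb E\|X-X'\|^2\big)^{1/2}.\tag{8}$$
To see this, draw $Y$ given $X'$ from the optimal plan for $p_0'$, conditionally independently of $X$. Then $I(X;Y)\le I(X';Y)$, and Cauchy–Schwarz bounds $\mathbb E\langle X-X',Y\rangle$. Exchanging the two sources gives the other direction.

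**Lemma A.1** (Compression). *Let $\mu$ be a finite positive measure concentrated on a Borel set $A$ that is covered by $n$ cubes of side $\sigma$. There is a positive measure $\mu'$ of the same mass, with at most $CnL^D$ atoms, all in $A$, such that $\|(\mu-\mu')*\gamma_\sigma\|_1\le\eta\,\mu(A)$.*

*Proof.* It suffices to treat a probability measure on one centered cube, with $\sigma=1$. By the Carathéodory–Richter theorem, the integrals of $j$ integrable functions can be matched by a probability measure with at most $j+1$ atoms in $A$. Choose $\mu'$ with at most $(m+1)^D$ atoms that matches all moments of degree at most $m$. Then
$$\|(\mu-\mu')*\gamma_1\|_1^2\le\int\frac{((\mu-\mu')*\gamma_1)^2}{\gamma_1}=\iint e^{\langle z,z'\rangle}d(\mu-\mu')^{\otimes2}\le4\sum_{j>m}\frac{(D/4)^j}{j!}.$$
This is at most $\eta^2$ for $m=\lceil CL\rceil$. ∎

**Lemma A.2** (From $L^1$ to KL). *Let $q$ be a probability density and $q^\circ=(q+\delta\gamma_R)/(1+\delta)$. Suppose that an integrable function $\tilde q>0$ and a Borel set $U$ satisfy:*

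1. *$\int_{B_R\setminus U}(q^\circ-\tilde q)_+\le C\sqrt\eta$;*
2. *$\log\tilde q(y)\ge-C\kappa^2(1+\|y\|^2)$ for all $y$;*
3. *$|U|\le C\delta/L$ and $\int_Up_1\log(p_1/\tilde q)\le C\delta$.*

*Then $\int p_1\log(p_1/\tilde q)\le\mathrm{KL}(p_1\|q)+C\delta$.*

*Proof.* We may assume $\mathrm{KL}(p_1\|q)<\infty$. Put
$$G=\{y\in B_R\setminus U:\tilde q\ge q^\circ/(1+\delta)\},\qquad E=\mathbb R^D\setminus(G\cup U).$$
On $E\cap B_R$ we have $q^\circ-\tilde q\ge\delta q^\circ/2\ge c\delta^2R^{-D}$. Condition 1 and $p_1\le M$ therefore give $p_1(E)\le CR^D\delta^{-2}\sqrt\eta$. By condition 2,
$$\int_Ep_1\log\frac{p_1}{\tilde q}\le C\kappa^2p_1(E)^{1/2}\le CR^{2+D/2}\epsilon^{-2}\delta^{-1}e^{-5L}\le C\delta .$$
Let $t=p_1(G^c)$, so that $t\le C\delta/L$. Jensen's inequality gives
$$\int_{G^c}p_1\log(q/p_1)\le t\log(1/t)\le tL+e^{-L}\le C\delta.$$
Since $\tilde q\ge q/(1+\delta)^2$ on $G$, it follows that
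$$\int_Gp_1\log\frac{p_1}{\tilde q}\le2\delta+\mathrm{KL}(p_1\|q)+C\delta .$$
Condition 3 handles $U$. ∎

### A.3 Proof of Theorem 3.2(a)

Until Stage 5, assume that $p_0$ is supported in $B_R$.

**Stage 1: the convex potential.** Take $\Gamma,\Lambda$ from (2) and put $u=e^{-\Gamma}p_0$. The second marginal constraint reads
$$\Lambda(y)=\log\int e^{\langle x,y\rangle/\epsilon}u(dx)\qquad\text{for $p_1$-almost every }y.$$
The measure $u$ is finite, because it has bounded support and this integral is finite for some $y$. We use the formula to define $\Lambda$ everywhere. It is smooth, convex and $\kappa$-Lipschitz.

By (2), (3) and Jensen's inequality,
$$\mathrm{KL}(\pi^*\|\pi_v)=\int p_1\log\frac{p_1}{ve^\Lambda}+\int\log(c_ve^{-\Gamma})\,dp_0\le\int p_1\log\frac{p_1}{ve^\Lambda}+\log\int ve^\Lambda .\tag{9}$$
Let $\ell_z(y)=\Lambda(z)+\langle\nabla\Lambda(z),y-z\rangle$ and define
$$\Theta(z,\sigma)=\sup_{y\in\mathbb R^D}\frac{\Lambda(y)-\ell_z(y)}{1+\|y-z\|^2/\sigma^2}.$$
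We call a Gaussian with center $z$ and width $\sigma$ *flat* if $\Theta(z,\sigma)\le\tau$.

**Lemma A.3** (Properties of $\Theta$). *The function $\Theta(z,\sigma)$ is nondecreasing in $\sigma$ and is at most $\kappa\sigma$. For $0<\sigma\le1$,*
$$\Theta(z',\sigma)\le2\big(1+\|z-z'\|^2/\sigma^2\big)\Theta(z,\sigma),\tag{10}$$
$$\int_{B_{3R}}\Theta(z,\sigma)\,dz\le C\kappa R^{D-1}\sigma^2\log(eR/\sigma).\tag{11}$$

*Proof.* Monotonicity is clear. The bound $\kappa\sigma$ follows from $\Lambda(y)-\ell_z(y)\le2\kappa\|y-z\|$.

Put $g=\Lambda-\ell_z\ge0$. By convexity,
$$(\Lambda-\ell_{z'})(z'+w)\le\Lambda(z'+w)+\Lambda(z'-w)-2\Lambda(z')\le g(z'+w)+g(z'-w).$$
The right side is at most $2\Theta(z,\sigma)\big(1+(\|z-z'\|^2+\|w\|^2)/\sigma^2\big)$. This proves (10).

For (11), set
$$\omega(z,r)=\sum_{i=1}^D\big[\Lambda(z+re_i)+\Lambda(z-re_i)-2\Lambda(z)\big].$$
This is the sum of the values of $g$ at the points $z\pm re_i$. Their convex hull contains $B(z,r/\sqrt D)$, so $g\le\omega(z,r)$ on that ball. Splitting the supremum defining $\Theta$ into dyadic annuli gives
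$$\Theta(z,\sigma)\le\sum_{j\ge0}4^{1-j}\omega(z,\sqrt D\,2^j\sigma).$$
The $i$-th summand of $\omega$ lies in $[0,2\kappa r]$. Its integral along a line parallel to $e_i$ equals $r^2\int\partial_i^2\Lambda\le2\kappa r^2$. Hence $\int_{B_{3R}}\omega(z,r)dz\le C\kappa R^{D-1}r\min(r,R)$. Summing over $j$ proves (11). ∎

**Stage 2: dividing a flat Gaussian by $e^\Lambda$.**

**Lemma A.4** (Positive deconvolution). *Let $z\in B_{2R}$, $\sigma\le1$ and $\Theta(z,\sigma)\le\tau$. There is a scalar mixture $v_{z,\sigma}$ with at most $CL^{3D/2}$ components, widths at most $1$ and centers in $B_{4\kappa}$, such that*
$$\|v_{z,\sigma}e^\Lambda-\gamma_\sigma(\cdot-z)\|_1\le C\sqrt\eta.$$

*Proof.* Put $F(w)=\exp\big((\Lambda-\ell_z)(z+\sigma w)\big)$. Then $F(w)=\mathbb Ee^{\langle Z,w\rangle}$ for the bounded centered vector $Z=\sigma(X/\epsilon-\nabla\Lambda(z))$, where $X\sim e^{\langle x,z\rangle/\epsilon-\Lambda(z)}u(dx)$. So $F$ extends to an entire function on $\mathbb C^D$. On $\mathbb R^D$,
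$$1\le F(w)\le e^{\tau(1+\|w\|^2)},\tag{12}$$
and in particular $F\le1.04$ on $B_{6\rho}$. For $w,w'\in B_{3\rho}$,
$$\begin{aligned}|F(w+iw')-1|&\le\mathbb E|e^{\langle Z,w\rangle}-1|+\mathbb E|\langle Z,w'\rangle|\\&\le\sqrt{F(2w)-1}+\sqrt{F(w')+F(-w')-2}<\tfrac12 .\end{aligned}$$
On this complex domain, $f=1/F$ is therefore holomorphic, with $|f|\le2$ and $\operatorname{Re}f>0$.

Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^D$. Define
$$\tilde f(\zeta)=\mathbf 1_{\|\zeta\|\le\rho}\,\mathbb E\big[\operatorname{Re}f(2\zeta+i\xi')\mathbf 1_{\|\xi'\|\le\rho}\big]\in[0,2],\qquad m=(\tilde f\gamma_{1/\sqrt2})*\gamma_{1/\sqrt2}.$$
Since $\gamma_{1/\sqrt2}(\zeta)\gamma_{1/\sqrt2}(w-\zeta)=\gamma_1(w)\gamma_{1/2}(\zeta-w/2)$, we have
$$\frac{m(w)}{\gamma_1(w)}=\mathbb E\big[\operatorname{Re}f(w+\xi+i\xi')\mathbf 1_{\|w+\xi\|\le2\rho}\mathbf 1_{\|\xi'\|\le\rho}\big].$$

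Let $w\in B_\rho$. Both indicators equal $1$ on the event $A=\{\|\xi\|^2+\|\xi'\|^2\le\rho^2\}$. This event and the law of $\xi+i\xi'$ are invariant under multiplication by complex numbers of modulus one. The mean value property thus gives $\mathbb E[f(w+\xi+i\xi')\mathbf 1_A]=f(w)\mathbb P(A)$. It follows that $|m-f\gamma_1|\le3\eta\gamma_1$ on $B_\rho$. Elsewhere, $|m-f\gamma_1|\le2\gamma_1$. So $\|m-f\gamma_1\|_1\le5\eta$.

Apply Lemma A.1 to the positive measure $\tilde f\gamma_{1/\sqrt2}$. We obtain a mixture $m'$ with $\|m'-f\gamma_1\|_1\le7\eta$. It has mass at most $2$ and at most $C\rho^DL^D$ components, of width $1/\sqrt2$ and centered in $B_\rho$. By (12) and $\tau\rho^2=10^{-3}$, we have $\int(m'+\gamma_1)F^2\le C$. Cauchy–Schwarz now gives
$$\|m'F-\gamma_1\|_1\le\|m'-f\gamma_1\|_1^{1/2}\Big(\int(m'+\gamma_1)F^2\Big)^{1/2}\le C\sqrt\eta .$$
Take $v_{z,\sigma}(y)=\sigma^{-D}m'((y-z)/\sigma)e^{-\ell_z(y)}$. Its components have width $\sigma/\sqrt2$ and centers $z+\sigma\zeta-\sigma^2\nabla\Lambda(z)/2$ with $\zeta\in B_\rho$. These lie in $B_{4\kappa}$. ∎

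**Stage 3: splitting the components.** Let $h$ be the largest power of $1/2$ such that
$$h\le\tau/\kappa\quad\text{if }\delta\le\epsilon,\qquad h^2\le\epsilon\delta L^{-D-4}\quad\text{if }\delta>\epsilon .$$
In both cases, $\log(1/h)\le CL$ and $h^{-2}\lesssim1/(\epsilon\max(\delta,\epsilon))$. For $s\in[h,1]$ put
$$V_s=\{y\in B_{3R}:\Theta(y,s)>\tau/(10\rho^2)\}.$$
Monotonicity and (10) show that
$$B(z,2\rho s)\cap B_{3R}\subset V_s\quad\text{if $z$ is the center of a non-flat Gaussian of width at most $s$.}\tag{13}$$
By (11) and Markov's inequality,
$$\int_{B_{3R}}\Theta(y,s)dy\le CL^{D+1}s^2/\epsilon,\qquad|V_s|\le CL^{D+3}s^2/\epsilon .\tag{14}$$
Also $|V_s|\le CR^D$. Consequently,
$$s^{-D}|V_s|\lesssim\min\big(s^{-D},s^{2-D}/\epsilon\big)\lesssim N_{\epsilon,\delta}.\tag{15}$$
For $D=1$, the last step is $\min(1/s,s/\epsilon)\le\epsilon^{-1/2}$. For $D\ge2$, it follows from $s^{2-D}\le h^{2-D}$.

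We now modify $q^\circ=(q+\delta\gamma_R)/(1+\delta)$ in rounds, measuring errors in $L^1(B_R)$. No round increases the total mass. Since $R\ge\rho$, deleting Gaussians of width at most $1$ centered outside $B_{2R}$ costs at most $\eta$ times their weight.

In the initial round, write the sum of all components of width greater than $1$ as $\mu*\gamma_1$. Restrict $\mu$ to $B_{2R}$ and compress it by Lemma A.1 to at most $CR^DL^D$ atoms. Delete the other components centered outside $B_{2R}$. All widths are now at most $1$.

Next, perform one round for each $s=1,1/2,\dots,2h$, in this order:

1. Collect the non-flat components with widths $\sigma\in(s/2,s]$.
2. Write each of them as $\mathcal N(\cdot|z,(\sigma^2-s^2/4)I)*\gamma_{s/2}$, and restrict the first factor to $B(z,\rho s)\cap B_{2R}$. This costs at most $2\eta$ in total.
3. Add the restricted factors with their weights, and compress the sum by Lemma A.1 at width $s/2$. This costs at most $\eta$.

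By (13), every grid cube of side $s/2$ that meets one of the sets $B(z,\rho s)\cap B_{2R}$ lies in $V_s$. By (15), the round creates $\lesssim N_{\epsilon,\delta}$ components. After it, all non-flat components have width at most $s/2$.

There are at most $CL$ rounds. We obtain a scalar mixture $\bar q$ of mass at most $1$, with $\lesssim K+N_{\epsilon,\delta}$ components, such that
$$\|\bar q-q^\circ\|_{L^1(B_R)}\le CL\eta\le C\sqrt\eta .\tag{16}$$
Its centers lie in $B_{2R}$ and its widths are at most $1$. Its non-flat components have width at most $h$.

**Stage 4: assembling the potential.** Let $\mathcal Q$ be the set of grid cubes of side $h$ that meet $B_R\cap B(z,\rho h)$ for the center $z$ of some non-flat component of $\bar q$. Let $U$ be their union. The non-flat components have total mass at most $\eta$ in $B_R\setminus U$.

If $\delta\le\epsilon$, then $\Theta(\cdot,h)\le\kappa h\le\tau$, so $U$ is empty. If $\delta>\epsilon$, then $U\subset V_h$ by (13), and we can apply (14) and (15). In both cases,
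$$\#\mathcal Q\lesssim N_{\epsilon,\delta},\qquad|U|\le C\delta/L,\qquad\int_U\Theta(y,h)dy\le C\delta .\tag{17}$$

For a cube $Q\in\mathcal Q$ with center $z$, define the scalar Gaussian
$$g_Q(y)=\exp\Big(-\ell_z(y)-\big(1+\Theta(z,h)\big)\big(1+\|y-z\|^2/h^2\big)\Big).$$
Then $g_Qe^\Lambda\le e^{-\|y-z\|^2/h^2}$, so $\sum_Q\int g_Qe^\Lambda\le C|U|\le C\delta$. For $y\in Q$, the inequality $\Lambda\ge\ell_z$ and (10) give
$$-\log\big(g_Q(y)e^{\Lambda(y)}\big)\le C\big(1+\Theta(y,h)\big).\tag{18}$$

Also put $g_0(y)=\delta\exp(-\Lambda(0)-\kappa^2/2-\|y\|^2)$. Since $|\Lambda(y)-\Lambda(0)|\le(\kappa^2+\|y\|^2)/2$,
$$\delta e^{-\kappa^2-3\|y\|^2/2}\le g_0(y)e^{\Lambda(y)}\le\delta e^{-\|y\|^2/2}.\tag{19}$$

Let $w_i,z_i,\sigma_i$ be the weights, centers and widths of the flat components of $\bar q$. Set
$$v=\sum_iw_iv_{z_i,\sigma_i}+\sum_{Q\in\mathcal Q}g_Q+g_0,\qquad\tilde q=ve^\Lambda .$$
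The scalar mixture $v$ has $\lesssim K+N_{\epsilon,\delta}$ components, with widths at most $1$ and centers in $B_{4\kappa}$. Moreover, $\int\tilde q\le1+C\delta$.

We check the conditions of Lemma A.2. Condition 1 follows from (16), Lemma A.4 and the bound on the non-flat mass in $B_R\setminus U$. Condition 2 follows from (19) and $\log(1/\delta)\le\kappa$. Condition 3 follows from (17), (18) and $p_1\le M$. The lemma and (9) give
$$\mathrm{KL}(\pi^*\|\pi_v)\le\mathrm{KL}(p_1\|q)+C\delta .$$

**Stage 5: unbounded sources.** Let $X\sim p_0\in\mathcal P_b$. Construct $v$ as above for the law $p_0'$ of $X'=X\mathbf 1_{\|X\|\le R}$. By (3) and the bounds on the widths and centers of $v$,
$$\log c_v(x)-\log c_v(0)\le C\kappa^2(1+\|x\|^2).$$
Passing from $p_0'$ to $p_0$ thus increases the first term of (7) by at most $C\kappa^2\sqrt\eta\le C\delta$. By (8), the last term changes by at most $C\eta^{1/4}/\epsilon\le C\delta$. So the same $v$ works for $p_0$. ∎

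### A.4 Proofs of Theorem 3.2(b) and Corollary 5.1

*Proof of Theorem 3.2(b).* By (3), there are weights $w_k(x)\ge0$ summing to $1$ such that
$$p_v(y)=\sum_k\int w_k(x)\,\gamma_{\sigma_k}\big(y-r_k-\sigma_k^2x/\epsilon\big)\,p_0(dx).$$
Discard the part with $\|x\|>R$, which has mass at most $\eta$.

If $\sigma_k\le\epsilon$, the centers in the $k$-th term lie in $B(r_k,R\sigma_k)$. Lemma A.1 compresses this term to at most $CR^DL^D$ components. The sum of all other terms has the form $\mu*\gamma_\epsilon$. Restrict $\mu$ to $B_{2R}$ and compress it to at most $C(R/\epsilon)^DL^D$ atoms.

The resulting mixture $\bar q$ has mass at most $1$, and $\|\bar q-p_v\|_{L^1(B_R)}\le3\eta$. Apply Lemma A.2 to the density $p_v$, with $U=\emptyset$ and $\tilde q=\bar q+\delta\gamma_R$. Since $\int\tilde q\le1+\delta$, the mixture $q=\tilde q/\int\tilde q$ satisfies $\mathrm{KL}(p_1\|q)\le\mathrm{KL}(p_1\|p_v)+C\delta$. Now use (4). ∎

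*Proof of Corollary 5.1.* Apply the preceding argument to $\mu*\gamma_\sigma$ in place of $p_v$, with $\sigma$ in place of $\epsilon$. For every probability measure $\mu$ and $\sigma\le1$, it gives
$$\mathrm{KL}(p_1\|\mu*\gamma_\sigma)\le\delta/2\quad\Longrightarrow\quad K_{\rm GM}(p_1,\delta)\le C\sigma^{-D}\log^a\frac{e}{\sigma\delta}.\tag{20}$$
Part (a) follows from (20) with $\sigma=\min(s,1)$ and Theorem 3.2(a).

For (b), let $\sigma$ be small and put $t=\sigma^{2\beta}$. Choose $r=C\log(1/\sigma)\ge1$ with $\int_{B_r^c}(1+\|y\|^2)dp_1\le t$. The density $q=(\mu_\sigma*\gamma_\sigma+t\gamma_r)/(1+t)$ is again a convolution with $\gamma_\sigma$. It satisfies
$$\int(\sqrt{p_1}-\sqrt q)^2\le Ct,\qquad\log_+\frac{p_1(y)}{q(y)}\le C\log\frac1\sigma+\|y\|^2\mathbf 1_{\|y\|>r}.$$
We use the elementary inequality $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$ for $x\ge0$. Since $(\sqrt{p_1}-\sqrt q)^2\le p_1$ wherever $p_1>q$, it gives
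$$\mathrm{KL}(p_1\|q)\le C\int\Big(1+\log_+\frac{p_1}q\Big)(\sqrt{p_1}-\sqrt q)^2\le Ct\log\frac1\sigma .$$
Take $\sigma^{2\beta}=c\delta/\log(e/\delta)$, and apply (20) and Theorem 3.2(a). ∎

### A.5 Proof of Theorem 3.3

**Stage 1: atomic sources suffice.** Let $X$ take finitely many values in $B_{b/2}$. Let $\xi$ be independent of $X$ and centered, with a smooth density supported in $B_1$. The function $\log c_v$ is convex, so $\mathbb E\log c_v(X+s\xi)\ge\mathbb E\log c_v(X)$ for every $v$.

By (7) and (8), the error of $v$ for the source $X$ exceeds its error for $X+s\xi$ by at most $Cs/\epsilon$, uniformly in $v$. For small $s$, the second source is smooth and supported in $B_b$. It therefore suffices to prove the bounds for atomic sources, with the errors $2\delta$ and $2\delta_0$.

**Stage 2: proof of (a).** Put $w=1/4$ if $D\le2$, and $w=\min\{1/4,32\max(\delta,\epsilon)\}$ if $D\ge3$. In both cases $2\delta<w/8$. Let
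$$\mathbf n=(1,\dots,1)/\sqrt D,\qquad t(y)=\langle\mathbf n,y\rangle,\qquad\lambda=b/(2\epsilon).$$

*The source.* Under $p_1$, the variable $t$ has no atoms, and its quartiles lie in $[-3b,3b]$. Between the first and third quartiles there are $\lfloor1/(4w)\rfloor\ge1/(8w)$ non-overlapping intervals of probability $2w$. One of them, $[t_-,t_+]$, has length at most $48bw$. Let $t_0$ divide it into two parts of probability $w$. With $x_\pm=\pm b\mathbf n/2$, define
$$\pi^*(\{x_\pm\}\times dy)=\frac{e^{\pm\lambda(t(y)-t_0)}}{2\cosh(\lambda(t(y)-t_0))}\,p_1(y)dy ,$$
and let $p_0$ be its first marginal. This plan has the form (2), so it is optimal.

*Locating the transition.* Suppose that $v$ has $K$ diagonal components and $\mathrm{KL}(\pi^*\|\pi_v)\le2\delta$. By (3), there are $A>0$ and $t_1\in\mathbb R$ with
$$\pi_v(\{x_\pm\}\times dy)=Ae^{\pm\lambda(t(y)-t_1)}v(y)dy.$$
Suppose $t_1\ge t_++1/\lambda$. When $t(y)\in[t_0,t_+]$, the conditional probability of $x_+$ is then at least $1/2$ under $\pi^*$ and at most $1/(1+e^2)<1/4$ under $\pi_v$. The chain rule and Pinsker's inequality give $\mathrm{KL}(\pi^*\|\pi_v)\ge w/8$, a contradiction. The case $t_1\le t_--1/\lambda$ is symmetric. Thus, with $m=48bw+1/\lambda$, the slab $E=\{y:|t(y)-t_1|\le m\}$ satisfies $p_1(E)\ge2w$.

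*Wide components avoid the slab.* The density $p_v$ is a convex combination of the probability densities
$$f_k(y)\propto\mathcal N(y|r_k,\Sigma_k)\cosh\big(\lambda(t(y)-t_1)\big).$$
Each $f_k$ is a mixture of two Gaussians with covariance $\Sigma_k$. Put $s_k^2=\mathbf n^T\Sigma_k\mathbf n$ and $d_k=t(r_k)-t_1$. By symmetry, assume $d_k\ge0$. If $\lambda s_k^2\ge2m$, then, for a standard normal variable $\zeta$,
$$f_k(E)\le\frac{2\int_0^m\mathcal N(r|d_k,s_k^2)e^{\lambda r}dr}{\frac12\int_{\mathbb R}\mathcal N(r|d_k,s_k^2)e^{\lambda r}dr}\le4\,\mathbb P\big(d_k+\lambda s_k^2+s_k\zeta\le m\big)\le4e^{-\lambda^2s_k^2/8}.$$
Hence $f_k(E)\le w/4$ whenever $s_k\ge s_*$, where
$$s_*^2=\frac{2m}\lambda+\frac8{\lambda^2}\log\frac{16}w\le C\epsilon(w+\epsilon)\log\frac1w .$$

*Narrow components must fill the slab.* Since $\Sigma_k$ is diagonal, $s_k^2=\operatorname{tr}\Sigma_k/D$. If $s_k<s_*$, then $f_k$ has mass at least $1-w/4$ in two balls of radius $Cs_*\sqrt{\log(1/w)}$. Remove all these balls, at most $2K$ of them, from $E$, and call the rest $E'$. Then $p_v(E')\le w/4$.

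If $p_1(E')\ge w$, then
$$\mathrm{KL}(p_1\|p_v)\ge\int(\sqrt{p_1}-\sqrt{p_v})^2\ge\big(\sqrt{p_1(E')}-\sqrt{p_v(E')}\big)^2\ge w/4>2\delta,$$
which contradicts (4). So the balls carry $p_1$-mass at least $w$. Since $p_1\le M$,
$$K\ge c\,w\,[\epsilon(w+\epsilon)]^{-D/2}\log^{-D}(1/w)\ge cL^{-D}N_{\epsilon,\delta}.$$

**Stage 3: proof of (b).** Let $p_0$ be uniform on $\mathcal X=\{0,be_1/2,\dots,be_D/2\}$. Put $n=D+1$, $\vartheta=1/(100n)$ and $\delta_0=\vartheta^2$. Choose $r=r(D,b)$ with $p_1(B_r^c)\le\vartheta$.

Suppose that $v$ has $K$ components and $\mathrm{KL}(\pi^*\|\pi_v)\le2\delta_0$. By Pinsker's inequality, $p_1$ and $p_v$ differ by at most $\vartheta$ on every Borel set. In particular, $p_v(B_r^c)\le2\vartheta$. For $x\in\mathcal X$ write
$$\pi_v(\{x\}\times dy)=u_xe^{\langle x,y\rangle/\epsilon}v(y)dy=\sum_ka_{k,x}\mathcal N(y|r_{k,x},\Sigma_k)dy,\qquad r_{k,x}=r_k+\Sigma_kx/\epsilon .$$
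Each of these $n$ measures gives $B_r$ a mass between $1/(2n)$ and $1/n$. Comparing two of them shows that $u_{x'}/u_x\ge\frac12e^{-br/\epsilon}$.

Discard the pairs $(k,x)$ with $r_{k,x}\notin B_r$. Each such Gaussian has at least half of its mass outside $B_r$, so their total weight is at most $4\vartheta$. Also discard the pairs with $a_{k,x}<\vartheta\max_{x'}a_{k,x'}$, whose total weight is at most $n\vartheta$. The remaining pairs have total weight at least $0.9$.

For a remaining pair $(k,x)$ and any $x'\in\mathcal X$,
$$\frac1\vartheta\ge\frac{a_{k,x'}}{a_{k,x}}=\frac{u_{x'}}{u_x}\exp\Big(\frac{\langle x'-x,r_{k,x}\rangle}\epsilon+\frac{(x'-x)^T\Sigma_k(x'-x)}{2\epsilon^2}\Big).$$
Therefore $(x'-x)^T\Sigma_k(x'-x)\le4br\epsilon+2\epsilon^2\log(2/\vartheta)\le C\epsilon$. The vectors $x'-x$ with $x'\ne x$ form one of $n$ fixed bases of $\mathbb R^D$, so $\operatorname{tr}\Sigma_k\le C\epsilon$.

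It follows that at most $nK$ balls of radius $C\sqrt\epsilon$ carry $p_v$-mass at least $1/2$. They then carry $p_1$-mass at least $1/4$. Since $p_1\le M$, we conclude that $K\ge c\epsilon^{-D/2}$. ∎

## B Limitations

1. The two sides of Corollary 3.4 differ by a power of $L$ and by a factor $2$ in the argument of $K_{\rm GM}$. We have not optimized that power. The dimension is fixed throughout, and the constants grow with it.
2. The lower bounds are worst-case over sources, and the source may depend on $\epsilon$ and $\delta$. Particular pairs, such as two Gaussians, can be much easier.
3. With full covariances, we prove only the lower bound $\epsilon^{-D/2}$. Whether they avoid the extra factor $\max(\delta,\epsilon)^{1-D/2}$ when $D\ge3$ remains open.
4. The results concern the best mixture of a given size. They do not address estimation from samples or the convergence of gradient descent.
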